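# Branching in branch-and-price: a short proof of the depth bound and a corrected leaf bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Vanderbeck's generic branching scheme applies to a Dantzig–Wolfe master with $R$ identical subsystems. For subsystems in $n$ binary variables, his main result asserts that the branch-and-price tree has depth at most $nR$ and at most $2^{nR}$ leaves. We prove the depth bound for the unchanged scheme by adding up the branching constraints of a node. The leaf bound needs a qualification, because successor nodes overlap. It holds for the distinct integer solutions found at the leaves, but we show that it can fail for the leaves themselves if no dominance rule is applied. It holds for all leaves, in a sharper form, once dominated nodes are omitted by a test that takes $O(nR)$ operations and changes no linear program. We also give short proofs of the validity of the scheme and of its pricing and dual bound properties.

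**Keywords** Integer programming · Dantzig–Wolfe reformulation · Branch-and-price

**Mathematics Subject Classification** 90C10 · 90C57

## 1 Introduction

When an integer program has $R$ identical subsystems, its Dantzig–Wolfe master records only how often each subsystem solution is used. This removes the symmetry between subsystems, but it also removes the variables on which one would normally branch. Villeneuve et al. [8] recover such variables from a compact formulation, at the price of distinguishing the subsystems. The rule of Ryan and Foster [3] for set partitioning and its generalization [5] keep the aggregated master, but may change the pricing problem. See [1,7] for general accounts.

Vanderbeck [6] avoids both difficulties by imposing lower bounds on nested classes of columns. Pricing then requires only the original oracle with some variables fixed. Schmickerath [4] implemented and tested this scheme. Its main guarantee, Proposition 6 of [6], is that with $n$ binary variables per subsystem the tree has depth at most $nR$ and at most $2^{nR}$ leaves.

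The only proof known to us is that of [6]. It sorts the columns in an order that depends on the node, and maps the master solution to the original variables. Each branching constraint is given a "frame" covering some of these variables. One then shows that distinct frames have distinct representatives, and that a fully covered solution is integer.

Our proof uses none of these constructions. Each branching raises the sum of the lower bounds by at least one. That sum stays below $nR$ while branching continues, because a column belongs to at most $n$ of the classes.

For the leaves, the argument of [6] counts integer solutions. This does not bound the number of leaves, since several leaves may contain the same solution and others may contain none. We show that the gap is real. Without dominance pruning, the tree can have more than $2^{nR}$ leaves. The optional dominance rule of [6, Observation 4], if used wherever it applies, can discard the only feasible solution. We therefore prove the leaf bound with a valid dominance rule in its place, leaving the separation procedure, the branching constraints and the node problems unchanged. This qualification is our only departure from the original statement.

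Section 2 defines the scheme and Sect. 3 proves its validity. Section 4 contains the main proof. Section 5 treats pricing and dual bounds. Section 6 gives the two counterexamples, on which no other section depends.

## 2 The master program and the branching scheme

Let $Q=\{0,1\}^n$, and let $X\subseteq Q$ be the solution set of the subsystem. Its elements are called columns. The master program is

$$
[\mathrm M]\qquad \min\Big\{\sum_{x\in X}cx\,\nu_x:\ \sum_{x\in X}Ax\,\nu_x\ge a,\ \ \sum_{x\in X}\nu_x=R,\ \ \nu\in\mathbb N^X\Big\}.
$$

We set $\nu_x=0$ for $x\in Q\setminus X$. The *oracle* minimizes a linear function over $X$ with any given variables fixed.

**Definition 1** A *sequence* $S$ is an ordered list of bounds, each fixing a different variable to 0 or 1. Its *class* $Q(S)$ consists of the points of $Q$ that satisfy these bounds. We write
$$X(S)=X\cap Q(S),\qquad \nu(S)=\sum_{x\in Q(S)}\nu_x .$$
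The empty sequence is $\langle\rangle$, and $S^p$ is the prefix of $S$ of length $p$. The *complement* of a nonempty sequence is obtained by reversing its last bound.

A *class tree* is a set of sequences that contains $\langle\rangle$ and is closed under taking prefixes, in which each sequence either is *terminal* (has no extension) or has exactly two one-step extensions, complementary to each other.

Thus a class tree is a binary decision tree on $Q$. Its classes of a given length are disjoint, so **each column lies in the classes of at most $n$ of its nonempty sequences**.

A branch-and-price *node* is [M] together with branching constraints $\nu(S)\ge L(S)$. Here $L(S)$ is the largest integer bound imposed on $S$ so far, or 0 if there is none, and $L(\langle\rangle)=R$. The constrained sequences of a node always lie in a class tree. We denote the smallest such tree by $T$. At the root, $T=\{\langle\rangle\}$.

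**Definition 2** Let $\tilde\nu$ be a fractional feasible solution to the linear program (LP) of a node. A sequence $S$ of length $m$ is *admissible* if some class tree contains both $T$ and $S$, and
$$\tilde\nu(S)\notin\mathbb N,\qquad \tilde\nu(S^p)\in\mathbb N\quad\text{for } p<m .$$
Let $C_p$ be the complement of $S^p$ for $p=1,\dots,m$, and let $C_{m+1}=S$. To *branch*, choose an admissible $S$ and an index $k<m$ with $\tilde\nu(S^k)=L(S^k)$. The index $k=0$ always qualifies. For $p=k+1,\dots,m+1$, the successor Node$(p)$ is obtained by adding
$$
\nu(C_p)\ \ge\ \lfloor\tilde\nu(C_p)\rfloor+1. \tag{1}
$$

This is the scheme of [6] in a uniform notation. The right-hand side of (1) equals $\tilde\nu(S^{p-1})-\lceil\tilde\nu(S^p)\rceil+1$ for $p\le m$, and $\lceil\tilde\nu(S)\rceil$ for $p=m+1$. Hence $k=0$ gives the successors (27)–(28) of [6]. The largest $k$ gives the shortened list of its Proposition 3, as applied in its Example 9.

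The separation procedures of [6, Tables 2 and 5] descend $T$, continue below it if necessary, and stop at a first class of fractional value. They therefore return admissible sequences. Unless stated otherwise, our results hold for every choice of $\tilde\nu$, $S$ and $k$.

## 3 Separation of a fractional solution

Let
$$\Omega=\{\nu\in\mathbb N^Q:\ \nu(\langle\rangle)=R\}.$$
This set contains all solutions of [M]. Its elements are the multisets of $R$ points of $Q$, so
$$
|\Omega|=\binom{2^n+R-1}{R}\le 2^{nR}. \tag{2}
$$

**Proposition 1** *Every fractional LP solution $\tilde\nu$ of a node has an admissible sequence. Every successor excludes $\tilde\nu$. Every $\nu\in\Omega$ that satisfies the branching constraints of the node satisfies (1) for some $p>k$.*

*Proof* Take a column $x$ with $\tilde\nu_x\notin\mathbb N$. Extend the terminal sequence of $T$ whose class contains $x$ until the class is $\{x\}$. The shortest prefix with fractional value is admissible.

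Clearly $\tilde\nu$ violates (1). Finally, the classes of $C_{k+1},\dots,C_{m+1}$ partition $Q(S^k)$, and $\tilde\nu(C_{m+1})$ is fractional. An integer $\nu$ violating (1) for all $p>k$ would therefore satisfy
$$\nu(S^k)\le\sum_{p>k}\lfloor\tilde\nu(C_p)\rfloor<\tilde\nu(S^k)=L(S^k),$$
a contradiction. □

## 4 The size of the branch-and-price tree

An integer point may satisfy (1) for several indices $p$. As usual with overlapping disjunctions, we assign it to the first.

**Definition 3** The *share* of the root is $\Omega$. At a branching, each point in the share of the node passes to the share of Node$(p)$, where $p>k$ is the smallest index for which it satisfies (1). A node with an empty share is *dominated*.

Every integer solution of a dominated node is thus enumerated elsewhere in the tree. We can now state the main result.

**Proposition 2** *Consider a tree built according to Definition 2, for $R$ identical subsystems in $n$ binary variables.*

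(i) *Its depth is at most $nR$, and its leaves yield at most $2^{nR}$ distinct integer solutions.*

(ii) *If dominated nodes are not generated, no integer solution is lost, and the number of leaves, feasible or not, is at most $\binom{2^n+R-1}{R}\le 2^{nR}$.*

*Proof* (i) For each node, let
$$\Phi=\sum_{C\ne\langle\rangle}L(C).$$
Since $\tilde\nu(C_p)\ge L(C_p)$, constraint (1) raises $L(C_p)$ by at least one. So the depth of a node is at most $\Phi$.

Suppose that we branch on $S$ at this node, and let $T'$ be a class tree containing $T$ and $S$. Add the inequalities $L(C)\le\tilde\nu(C)$ over the nonempty $C\in T'$. The one for $S$ is strict, as $\tilde\nu(S)$ is fractional, and each column is counted at most $n$ times. Hence
$$
\Phi\ <\sum_{C\in T'\setminus\{\langle\rangle\}}\tilde\nu(C)\ \le\ n\sum_{x\in X}\tilde\nu_x\ =\ nR. \tag{3}
$$
A node with successors therefore has depth at most $nR-1$. The count of integer solutions follows from (2).

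(ii) By Proposition 1, the shares of the successors of a node partition its share. The shares of the leaves thus partition $\Omega$ into nonempty sets, and (2) bounds their number. Each solution of [M] is feasible at the leaf whose share contains it. □

Recognizing a dominated node requires neither an LP nor the oracle.

**Observation 1** *Whether a successor is dominated can be decided in $O(nR)$ arithmetic operations.*

*Proof* The share of Node$(p)$ is cut out of its parent's share by (1) and the bounds $\nu(C_q)\le\lfloor\tilde\nu(C_q)\rfloor$ for $k<q<p$. Each such $C_q$ is the complement of a prefix of $C_p$, so it lies in the class tree of Node$(p)$. By induction, the share of any node is
$$\{\nu\in\Omega:\ L(C)\le\nu(C)\le U(C)\ \text{ for all } C\in T\},$$
where $U(C)$ is the least upper bound recorded for $C$, initially $R$.

Work from the terminal sequences upwards, with intervals of integers. Put $I(C)=[L(C),U(C)]$ if $C$ is terminal, and
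$$I(C)=[L(C),U(C)]\cap\big(I(C')+I(C'')\big)$$
if $C$ has one-step extensions $C',C''$. Then $I(C)$ is the set of totals of the vectors in $\mathbb N^{Q(C)}$ that obey the bounds on $C$ and its extensions. So the share is nonempty exactly when $R\in I(\langle\rangle)$.

The work is linear in the size of the class tree. In the parent's tree, each nonterminal sequence is a prefix of a constrained one, and so has $\tilde\nu$-value at least 1. There are thus at most $R$ of each length, and at most $nR$ in all. The successor adds at most $n$. □

The upper bounds serve only for this test and never enter the master. They play a role similar to the unenforced "dotted" branches of [6, Fig. 2].

One can also dispense with dominance altogether, by enforcing lower bounds of the kind that [6, Example 3] assumes implicitly. The count then follows from the standard argument for Kraft's inequality [2].

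**Proposition 3** *Suppose that $k$ is always taken as large as possible, and that Node$(p)$ also receives the constraints $\nu(S^q)\ge\tilde\nu(S^q)$ for $k<q<\min\{p,m\}$. Then, with no dominance test, no integer solution is lost, the depth is at most $nR$, and there are at most $2^{nR}$ leaves.*

*Proof* Let $\nu$ be an integer solution of the node, and let $p>k$ be the first index for which it satisfies (1). For $k<q<\min\{p,m\}$,
$$\nu(S^q)=\nu(S^k)-\sum_{k<j\le q}\nu(C_j)\ \ge\ \tilde\nu(S^k)-\sum_{k<j\le q}\tilde\nu(C_j)=\tilde\nu(S^q).$$
So $\nu$ is feasible in Node$(p)$.

By the choice of $k$, we have $\tilde\nu(S^q)\ge L(S^q)+1$ for $k<q<m$. Hence passing to Node$(p)$ raises $\Phi$ by at least $\delta_p=\min\{p,m\}-k\ge1$. The same slacks sharpen (3) to $\Phi+m-k\le nR$. It follows that the $\delta_p$ sum to at most $nR$ along any path from the root to a leaf, which bounds the depth.

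Since $\sum_{p>k}2^{-\delta_p}=1$, we may descend the tree at random, choosing Node$(p)$ with probability $2^{-\delta_p}$. Each leaf is reached with probability at least $2^{-nR}$, which bounds their number. □

## 5 Solving the master after branching

We now recover Propositions 7–9 of [6]. Fix a node. From the terminal sequences of $T$ upwards, replace $L(S)$ by $\max\{L(S),L(S')+L(S'')\}$, where $S',S''$ are the one-step extensions of $S$. The new bounds are implied by the old ones. If $L(\langle\rangle)$ now exceeds $R$, the node is infeasible.

Assume that it does not. Define the *marginal bounds*, a notion taken from [6], by
$$\mu(S)=L(S)-L(S')-L(S''),$$
with $\mu(S)=L(S)$ for terminal $S$. They are nonnegative integers. Their sum over $S$ and all its extensions is $L(S)$, so their total is $R$.

**Lemma 1** *A vector $\nu\in\mathbb R_+^X$ has total $R$ and satisfies the branching constraints if and only if $\nu=\sum_{S\in T}\nu^S$, where each $\nu^S\ge0$ is supported on $X(S)$ and has total $\mu(S)$.*

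*Proof* In such a sum, $S$ and its extensions contribute $L(S)$ to $\nu(S)$. Conversely, remove the vectors $\nu^S$ from $\nu$ in order of decreasing length of $S$. When $S$ is reached, exactly $L(S)-\mu(S)$ has been removed from its class, so at least $\mu(S)$ remains. At the end, the whole total $R$ has been removed. □

List each $S\in T$ exactly $\mu(S)$ times, as $S_1,\dots,S_R$. Let
$$\zeta_S(\pi)=\min\{(c-\pi A)x:\ x\in X(S)\},$$
which is computed by one call to the oracle.

**Proposition 4** *At a node not found infeasible by the above tightening, at most $R$ of the branching constraints imply the others. With only these retained, a column of least reduced cost is found by at most $R+1$ oracle calls. If the node LP is feasible, its value is*
$$
\min\Big\{\sum_{r=1}^R cx^r:\ \sum_{r=1}^R Ax^r\ge a,\ x^r\in\operatorname{conv}X(S_r)\Big\}
=\max_{\pi\ge0}\Big\{\pi a+\sum_{r=1}^R\zeta_{S_r}(\pi)\Big\}. \tag{4}
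$$

*Proof* A constraint with $\mu(S)=0$ follows from those on $S'$ and $S''$, or from nonnegativity. At most $R$ sequences have $\mu(S)>0$. Let $K$ consist of these and $\langle\rangle$.

Let $\pi$ and $(\sigma_S)_{S\in K}$ be the dual values, with $\sigma_S\ge0$ for $S\neq\langle\rangle$. For $S\in K$, let $\tau_S$ be the sum of the $\sigma$-values of its prefixes in $K$, including $S$ itself. A column $x\in X(S)$ has reduced cost at most $(c-\pi A)x-\tau_S$. Equality holds when $S$ is the longest sequence of $K$ whose class contains $x$. So the least reduced cost is $\min_{S\in K}(\zeta_S(\pi)-\tau_S)$, and the corresponding oracle solution attains it.

By Lemma 1, under the convexity and branching constraints the vector $\sum_x x\,\nu_x$ ranges exactly over $\sum_r\operatorname{conv}X(S_r)$. This gives the left side of (4), and LP duality gives the right side. □

## 6 Why the leaf bound needs a qualification

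We first show that constraints (1) alone do not give $2^{nR}$ leaves, even with the shortened list of successors.

**Proposition 5** *Let $d,s\ge1$, $n=d+1$ and $R=2^d(s+d)+1$. Run the scheme of Definition 2 with the separation procedures of [6] and the largest $k$, without dominance pruning or preprocessing. For a suitable instance, branching priorities and choice of optimal extreme LP solutions, the tree has at least $(d!)^{2^d s}$ leaves.*

For $d=5$ and $s=35$, we have $n=6$ and $R=1281$. The tree then has at least $120^{1120}>2^{7728}$ leaves, whereas $2^{nR}=2^{7686}$.

*Proof* Take $X=Q$, $c=0$ and the single equation $\sum_x x_n\nu_x=\frac12$. Give priority to variables of small index. Every feasible LP solution is optimal. There is no integer solution, so no node is pruned by bound.

Identify a binary word $v$ with the sequence that fixes $x_1,\dots,x_{|v|}$ to its letters. Call a node *regular* if only words of length at most $d$ are constrained, all the numbers $\mu(v)=L(v)-L(v0)-L(v1)$, $v\in T$, are nonnegative, and $\mu(\langle\rangle)\ge1$.

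*One branching.* At a regular node, choose a terminal word $w\in T$, and let
$$g=(w,0,\dots,0),\qquad h=(w,1,\dots,1).$$
Order the columns as follows: $h$, then $g$, then the other columns with $x_n=0$, then the rest. Define $\tilde\nu$ by placing each $\mu(v)$ on the first column of $Q(v)\setminus\{h\}$, and then moving $\frac12$ from $g$ to $h$. Since $g$ and $h$ lie in the same classes of $T$, Lemma 1 shows that $\tilde\nu$ is feasible.

It is also the lexicographically largest feasible solution, and hence an extreme point. Indeed, the equation forces $\nu_h\le\frac12$. If $\nu_h=\frac12$, decompose $\nu$ by Lemma 1, and move the mass of each $\nu^v$ outside $h$ to the first column of $Q(v)\setminus\{h\}$. This only moves mass to earlier columns, and it produces $\tilde\nu$.

Only $g$ and $h$ have fractional values, so separation returns $S=w1$, with $\tilde\nu(S)=\frac12$. Each nonempty prefix $v$ of $w$ has $\tilde\nu(v)\ge L(v)+\mu(\langle\rangle)>L(v)$, so $k=0$. Its complement $\bar v$ has $\tilde\nu(\bar v)=L(\bar v)$. Each of the following moves therefore leads to a successor:

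(a) raise $L(\bar v)$ by one, for a nonempty prefix $v$ of $w$;

(b) if $|w|<d$, raise $L(w1)$ from 0 to 1.

By choosing $w$, we can apply (a) to any nonempty word $\bar v$ of $T$.

*Initial path.* For $t\ge 1$, define
$$L_t(v)=2^{d-|v|}\,(t+d-|v|)\qquad(1\le|v|\le d).$$
These bounds have $\mu(v)=2^{d-|v|}$ for $1\le|v|<d$, and $\mu(\langle\rangle)=2^d(s+1-t)+1$.

Starting at the root, treat the words $u$ of length less than $d$ in order of length. Apply (b) to $u$, then use (a) to raise $L(u0)$ and $L(u1)$ to their values in $L_1$. Each bound reaches its target before those of its extensions are raised, so all nodes on this path are regular. We arrive at a node with bounds $L_1$.

*Counting.* From a node with bounds $L_t$, $t\le s$, run through the $2^d$ words $w$ of length $d$ in a fixed order. Use each $w$ for $d$ consecutive branchings, and perform its $d$ moves (a) in any of the $d!$ possible orders.

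Over this round, each nonempty word $v$ is raised $2^{d-|v|}$ times, so the round ends with bounds $L_{t+1}$. For $0\le|v|<d$, the value $\mu(v)$ falls by at most $2^{d-|v|}$ during the round, so all nodes visited are regular. Each node with bounds $L_t$ thus has $(d!)^{2^d}$ descendants with bounds $L_{t+1}$.

After $s$ rounds we have $(d!)^{2^ds}$ nodes of equal depth. The tree is finite by Proposition 2, so it has at least that many leaves. □

Observation 4 of [6] offers a way to remove repeated nodes. It allows a node to be omitted when the same constraint defines another direct successor of one of its ancestors. This rule cannot be applied throughout the tree, because two branches may each leave a solution to the other.

*Example 1* Let $n=R=2$, $X=\{00,10,11\}$ and $c=0$. Write $\alpha=\nu_{10}$ and $\beta=\nu_{11}$. Both are linear functions of $\sum_x x\,\nu_x$, so we may take as master constraints
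$$\beta\le3\alpha,\qquad \alpha\le3\beta,\qquad \alpha+\beta\ge\tfrac12 .$$
As $\alpha+\beta\le2$, the only integer solution is $(\alpha,\beta)=(1,1)$.

At the root, take the extreme point $(\frac18,\frac38)$ and branch on $x_1$. The only feasible successor is $\alpha+\beta\ge1$. There, the extreme point $(\frac14,\frac34)$ gives the two successors $\alpha\ge1$ and $\beta\ge1$.

In the first, the extreme point $(\frac32,\frac12)$ gives the successors $\nu_{00}\ge1$, $\alpha\ge2$ and $\beta\ge1$. Only the last contains $(1,1)$, and the rule omits it. In the second, the extreme point $(\frac12,\frac32)$ leads symmetrically to omitting $\alpha\ge1$. The solution is lost. Definition 3 prevents this by making exactly one branch responsible for it. □

## Conclusion

For identical binary subsystems, the depth bound $nR$ of Vanderbeck's scheme follows from the single inequality (3), with no reference to the original variable space. The bound of $2^{nR}$ leaves is false for the scheme without dominance pruning. It holds if dominated nodes are omitted in the sense of Definition 3, or if the implicit lower bounds of Proposition 3 are enforced. We have not determined whether a weaker valid dominance rule would suffice. Both repairs preserve the pricing oracle and the convexified dual bound (4).
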